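\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\HK}{\mathcal{H}_K}
\newcommand{\E}{\mathcal{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\be}{\mathbb{E}}
\newcommand{\md}{\mathrm{d}}
\newcommand{\rx}{{\rho_{\mathcal X}}}
\newcommand{\Tr}{\operatorname{Tr}}

\title{A Short Convergence Analysis of Kernel-Based Stochastic Approximation for Operator Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yang and Shi bounded the prediction, estimation, and misspecification errors of the last iterate of stochastic gradient descent with a general operator-valued Mercer kernel. We give a short, self-contained proof of these bounds, for a larger range of step sizes. It rests on one estimate: for nonincreasing step sizes with $\sum_{t\le T}\eta_t/t$ small, the $L^2$ variance of the last iterate is at most a constant times $\sum_{t\le T}\eta_t^2/(T\eta_T)$. This estimate needs neither regularity of the target nor compactness of the integral operator. It covers the online and finite-horizon settings together, and it produces no logarithmic factor that must be removed afterwards. We also recover the faster rates that hold under a capacity condition.
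\end{abstract}

\section{Introduction}

Let $\X$ be a Polish space, $\Y$ a real separable Hilbert space, and $\rho$ a probability measure on $\X\times\Y$ with $\be\|y\|_\Y^2<\infty$, whose marginal $\rx$ has full support. We abbreviate $L^2(\X,\rx;\Y)$ to $L^2$ and denote its norm by $\|\cdot\|_\rx$. The risk $\E(h):=\be\|h(x)-y\|_\Y^2$ and the regression operator $h^\dagger(x):=\be[y\mid x]$ are related by
\begin{equation}\label{risk}
\E(h)-\E(h^\dagger)=\|h-h^\dagger\|_\rx^2,\qquad h\in L^2.
\end{equation}
Let $K$ be a positive semi-definite kernel on $\X$ whose values are bounded operators on $\Y$, with reproducing kernel Hilbert space $(\HK,\|\cdot\|_K)$; see \cite{CDT}. We assume that the elements of $\HK$ are continuous (the Mercer condition) and that $\|K(x,x)\|\le\kappa^2$ for all $x$. From independent samples $z_t=(x_t,y_t)$ with law $\rho$, stochastic gradient descent computes
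\begin{equation}\label{algorithm}
h_1=0,\qquad h_{t+1}=h_t+\eta_tK(\cdot,x_t)\bigl(y_t-h_t(x_t)\bigr),\qquad 1\le t\le T.
\end{equation}
Given $\eta>0$ and $0<\theta<1$, the \emph{online setting} is the choice $\eta_t=\eta t^{-\theta}$, and the \emph{finite-horizon setting} is the choice $\eta_t=\eta T^{-\theta}$.

For scalar outputs, Ying and Pontil \cite{YP} analyzed \eqref{algorithm} through a martingale expansion and obtained capacity-independent prediction rates with a logarithmic factor. Guo and Shi \cite{GS} obtained capacity-dependent rates, and Shi and Yang \cite{SY} treated operators between Hilbert spaces. Yang and Shi \cite{YS} then proved rates in the generality above. Their main theorem \cite[Theorem 2.4]{YS} allows a non-compact integral operator and a target outside $\HK$, and its only logarithm occurs in the online setting at $\theta=1/2$. Related work on the last iterate concerns the interpolation regime \cite{VPF,DD,SK}, while \cite{Kah,SYZ} study regularized iterations. The proof in \cite{YS} is the only one of this theorem that we know of. It first bounds the risk uniformly by induction, and then reaches the stated rates by two different bootstrap arguments, one for each setting.

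This paper makes the following contributions.
\begin{itemize}
\item We bound the variance of $h_{T+1}$ for general nonincreasing step sizes, with an explicit constant and no source condition (Theorem \ref{variance}). The proof uses one elementary lemma on products of real numbers.
\item Adding the classical bias bound for gradient descent gives the main theorem of \cite{YS} and its misspecification theorem at once (Theorem \ref{main}).
\item The same lemma, combined with a covariance bound from \cite{YS} that we reprove, gives the capacity-dependent rates of that paper (Theorem \ref{capacity}).
\end{itemize}

Section \ref{results} contains the statements, and Section \ref{discussion} explains the idea and its relation to earlier arguments. The theorems are proved in Section \ref{proofs} and the auxiliary statements in the Appendix. No result of \cite{YS} is assumed.

\section{Main Theoretical Results}\label{results}

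\subsection{Notation and Preliminaries}

Put $K_xy:=K(\cdot,x)y$. The reproducing property gives $K_x^*h=h(x)$ and $\|K_x\|\le\kappa$. The inclusion $\iota:\HK\to L^2$ is injective, by continuity and full support, and we usually omit it. Its adjoint is $\iota^*f=\be[K_xf(x)]$. The integral operator $L_K:=\iota\iota^*$ and the covariance operator $C_K:=\iota^*\iota$ have spectra in $[0,\kappa^2]$. In the polar decomposition $\iota=UC_K^{1/2}$, the map $U:\HK\to(\ker L_K)^\perp$ is unitary and $L_KU=UC_K$. We set
\[
S_n:=\sum_{t=1}^n\eta_t,\qquad Q_n:=\sum_{t=1}^n\eta_t^2,\qquad
\ell(T):=\begin{cases}\log(T+1),&\text{if }\theta=1/2,\\ 1,&\text{otherwise.}\end{cases}
\]
Empty sums are $0$ and empty products are $1$. The symbol $\lesssim$ hides a constant independent of $T$ and $\eta$.

\subsection{Vector-valued Interpolation Norms}

For $0\le\beta\le1$, the space $[\HK]^\beta$ consists of the functions $h=L_K^{\beta/2}g$ with $g\in(\ker L_K)^\perp$, and has the Hilbert norm $\|h\|_\beta:=\|g\|_\rx$. For $h\in\HK$, the polar decomposition and H\"older's inequality for the spectral measure give
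\begin{equation}\label{holder}
\|h\|_\beta=\|C_K^{(1-\beta)/2}h\|_K\le\|h\|_\rx^{1-\beta}\|h\|_K^\beta.
\end{equation}
The quantity $\|h_{T+1}-h^\dagger\|_\beta^2$ is the \emph{prediction error} \eqref{risk} when $\beta=0$, and the \emph{estimation error} $\|h_{T+1}-h^\dagger\|_K^2$ when $\beta=1$. For $0<\beta<1$, the \emph{misspecification error} of \cite{YS} is measured by
\[
\|h\|_{\beta,2}^2:=\int_0^\infty t^{-2\beta-1}\inf_{f\in\HK}\bigl(\|h-f\|_\rx+t\|f\|_K\bigr)^2\,\md t.
\]
It suffices to work with $\|\cdot\|_\beta$, because of the classical inequality
\begin{equation}\label{realinterp}
\|h\|_{\beta,2}^2\le\frac{\pi}{\sin\pi\beta}\,\|h\|_\beta^2,
\end{equation}
which is verified in Appendix \ref{appA}.

\subsection{Prediction, Estimation, and Misspecification Errors}

\begin{assumption}\label{noise}
$\be\|y-h^\dagger(x)\|_\Y^2\le\sigma^2$.
\end{assumption}

\begin{assumption}\label{source}
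$h^\dagger=L_K^rg^\dagger$ for some $r>0$ and $g^\dagger\in L^2$.
\end{assumption}

After projecting, we may take $g^\dagger\in(\ker L_K)^\perp$.

\begin{theorem}\label{main}
Let Assumptions \ref{noise} and \ref{source} hold. Let $T\ge1$, $0<\theta<1$, $0<\eta\le\theta/(4\kappa^2)$, and $0\le\beta\le1$ with $\beta<2r$. Put $m:=\min\{2r,1\}$.
\begin{itemize}
\item[(1)] In the online setting,
\[
\be\|h_{T+1}-h^\dagger\|_\beta^2\lesssim\eta^{-(2r-\beta)}
\begin{cases}
T^{\beta-\theta(1+\beta)}\ell(T),&\text{if }\theta\le\frac{m}{1+m},\\
T^{-(m-\beta)(1-\theta)},&\text{if }\theta>\frac{m}{1+m}.
\end{cases}
\]
\item[(2)] In the finite-horizon setting,
\begin{align*}
\be\|h_{T+1}-h^\dagger\|_\beta^2
&\lesssim(1+\eta T^{1-\theta})^{-(2r-\beta)}+\eta^{1+\beta}T^{\beta-\theta(1+\beta)}\\
&\lesssim\eta^{-(2r-\beta)}
\begin{cases}
T^{\beta-\theta(1+\beta)},&\text{if }\theta\le\frac{2r}{1+2r},\\
T^{-(2r-\beta)(1-\theta)},&\text{if }\theta>\frac{2r}{1+2r}.
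\end{cases}
\end{align*}
\end{itemize}
\end{theorem}

\begin{remark}
Theorem 2.4 of \cite{YS} is the case $\beta=0$, together with the case $\beta=1$ of part (2). By \eqref{realinterp}, Theorem 2.5 of \cite{YS} is the case $0<\beta<1$. Those theorems require, among other things,
\[
\eta<\frac{\theta}{4\kappa^2(1+2\kappa^2)(1+\delta)},
\]
where $\delta$ is a positive constant in the online setting and equals $2\theta$ in the finite-horizon setting. Our condition on $\eta$ is weaker in both cases. Writing $T+1$ for $T$ in the rates affects only the constants.
\end{remark}

The stochastic part of Theorem \ref{main} is the following bound, which does not use Assumption \ref{source}.

\begin{theorem}\label{variance}
Let Assumption \ref{noise} hold and put $M:=\sigma^2+\|h^\dagger\|_\rx^2$. Suppose that
\[
\eta_1\ge\dots\ge\eta_T>0\qquad\text{and}\qquad q:=2\kappa^2\sum_{t=1}^T\frac{\eta_t}{t}<1.
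\]
Then, for $0\le\beta\le1$,
\[
\be\|h_{T+1}-\be h_{T+1}\|_\beta^2\le\frac{8\kappa^2M}{1-q}\cdot\frac{Q_T}{(T\eta_T)^{1-\beta}}.
\]
\end{theorem}

Two further assumptions lead to faster rates.

\begin{assumption}\label{condnoise}
$\be[\|y-h^\dagger(x)\|_\Y^2\mid x]\le\sigma^2$ almost surely.
\end{assumption}

\begin{assumption}\label{trace}
$\Tr(L_K^s)<\infty$ for some $0<s\le1$.
\end{assumption}

\begin{theorem}\label{capacity}
Let Assumptions \ref{source}--\ref{trace} hold with $r\ge1/2$. Let $T\ge1$, $0<\theta<1$, $0<\eta\le\kappa^{-2}$, and $0\le\beta\le1$ with $\beta<2r$. Put $b:=\max\{s+\beta-1,0\}$.
\begin{itemize}
\item[(1)] In the online setting,
\[
\be\|h_{T+1}-h^\dagger\|_\beta^2\lesssim\eta^{-(2r-\beta)}
\Bigl[T^{-(\min\{2r,2-s\}-\beta)(1-\theta)}+T^{b-\theta(1+b)}\ell(T)\Bigr],
\]
and the factor $\ell(T)$ can be omitted if $s+\beta<1$.
\item[(2)] In the finite-horizon setting,
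\[
\be\|h_{T+1}-h^\dagger\|_\beta^2\lesssim(\eta T^{1-\theta})^{-(2r-\beta)}+\eta^{1+b}T^{b-\theta(1+b)}.
\]
\end{itemize}
\end{theorem}

Taking $\beta\in\{0,1\}$ and keeping the dominant term in $T$ gives \cite[Theorem 2.6]{YS}. Part (2) with $0<\beta<1$ gives \cite[Corollary 2.7]{YS}.

\section{Discussion}\label{discussion}

In the usual expansion of $h_{n+1}$, the gradient noise of step $t$ enters the prediction error with a weight of at most $\eta_t^2/(S_n-S_{t-1})$. For constant steps these weights form a harmonic sum, which explains the logarithm in the classical bounds. The loss disappears if one sums over $t$ before taking an operator norm. This is possible for any part of the noise whose law does not depend on $t$.

Yang and Shi take $K_x(y-h^\dagger(x))$ as that part. The whole error $h_t-h^\dagger$ then remains inside the harmonic sum, so its decay, which depends on $r$ and on the schedule, must be fed back into the recursion. We take $K_x(y-\bar h_{n+1}(x))$ instead, where $\bar h_t:=\be h_t$. The deterministic remainder $\bar h_{n+1}-\bar h_t$ is of order $(S_n-S_{t-1})/S_n$, which cancels the denominator of the weight. What is left is an inequality for the variance alone. Multiplying by $t\eta_t$ turns it into a contraction in the maximum norm.

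The proof of \cite[Theorem 2.4]{YS} passes through eleven auxiliary statements, three of them quoted from \cite{SY}. In the present proof, Chebyshev's sum inequality replaces the case-by-case step-size estimates \cite[Propositions 4.6--4.8]{YS}. The preliminary uniform bound \cite[Proposition 4.10]{YS} is not needed. Step 2 in the proof of Theorem \ref{variance} replaces both bootstrap arguments \cite[Propositions 4.12 and 4.13]{YS}.

Several ingredients are not new. The martingale expansion is that of \cite{YP,YS}, and Jin and Lu \cite{JL} use it to bound the variance around the mean iterate. The bias estimate is the standard one for gradient descent \cite{YRC}. The telescoping identity behind Lemma \ref{scalar} is well known and also appears in \cite{YS}. Varre, Pillaud-Vivien and Flammarion \cite{VPF} absorb a harmonic convolution in the noiseless problem, with a constant step of order $1/\log T$, and our Step 2 is in the same spirit. Proposition \ref{covariance} is a form of \cite[Proposition 4.11]{YS}, proved by the same induction; see also \cite{GKKN}. What we add is the comparison with the terminal mean, the use of Chebyshev's inequality, and the weight $t\eta_t$, which together yield Theorem \ref{variance}.

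\section{Proof of the Main Theorems}\label{proofs}

Throughout this section $\kappa^{-2}\ge\eta_1\ge\dots\ge\eta_T>0$, as is the case in all three theorems. We write
\[
p_{t,n}(\lambda):=\prod_{j=t+1}^n(1-\eta_j\lambda),\qquad
\bar h_t:=\be h_t,\qquad u_t:=h_t-\bar h_t,\qquad
G_t:=K_{x_t}\bigl(y_t-h_t(x_t)\bigr).
\]
Note that $0\le p_{t,n}\le1$ on $[0,\kappa^2]$. The next three statements are proved in Appendix \ref{appB}. The third is needed only for Theorem \ref{capacity}.

\begin{lemma}\label{scalar}
Let $1\le t\le n\le T$, and evaluate all polynomials at a point $\lambda\in[0,\kappa^2]$. Then $\sum_{j=1}^n\eta_j\lambda p_{j,n}\le1$, and
\[
\text{\rm(a)}\ \ \sum_{j=1}^n\eta_j^2\lambda p_{j,n}\le\frac{Q_n}{S_n},\qquad
\text{\rm(b)}\ \ \lambda p_{t,n}\le\frac1{S_n-S_{t-1}},\qquad
\text{\rm(c)}\ \ 0\le p_{0,t-1}-p_{0,n}\le\frac{S_n-S_{t-1}}{S_n}.
\]
\end{lemma}

\begin{proposition}[Error decomposition]\label{decomp}
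The iterates are square-integrable in $\HK$. For $0\le n\le T$ and $0\le\beta\le1$,
\begin{align}
h^\dagger-\bar h_{n+1}&=p_{0,n}(L_K)h^\dagger,\label{mean}\\
\be\|u_{n+1}\|_\beta^2&\le\sum_{t=1}^n\eta_t^2\,\be\|p_{t,n}(C_K)G_t\|_\beta^2.\label{martingale}
\end{align}
\end{proposition}

\begin{proposition}\label{covariance}
Let Assumption \ref{condnoise} hold, let $h^\dagger\in\HK$, and put $B:=\sigma^2+\kappa^2\|h^\dagger\|_K^2$. Then $\be\langle G_t,w\rangle_K^2\le2B\|w\|_\rx^2$ for all $w\in\HK$ and $1\le t\le T$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{variance}]
Let $v_t:=\be\|u_t\|_\rx^2$. By \eqref{risk} and \eqref{mean}, $\E(\bar h_t)\le M$ for every $t$. Since $u_t$ is centered and independent of $z_t$, the two terms of $G_t=K_{x_t}(y_t-\bar h_t(x_t))-K_{x_t}u_t(x_t)$ are uncorrelated. Hence, for any bounded operator $D$ on $\HK$,
\begin{equation}\label{split}
\be\|DG_t\|_K^2\le\be\|DK_x(y-\bar h_t(x))\|_K^2+\kappa^2\|D\|^2v_t.
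\end{equation}

\emph{Step 1: an inequality for the variance.} Fix $1\le n\le T$ and put $D_t:=C_K^{1/2}p_{t,n}(C_K)$. Use the three parts of Lemma \ref{scalar}, the identity \eqref{mean}, and the fact that $a^2\le a$ on $[0,1]$. By the spectral theorem,
\[
\Bigl\|\sum_{t=1}^n\eta_t^2D_t^2\Bigr\|\le\frac{Q_n}{S_n},\qquad
\|D_t\|^2\le\frac1{S_n-S_{t-1}},\qquad
\|\bar h_{n+1}-\bar h_t\|_\rx^2\le M\,\frac{S_n-S_{t-1}}{S_n}.
\]
The random vector $\xi:=K_x(y-\bar h_{n+1}(x))$ does not depend on $t$, and $\be\|\xi\|_K^2\le\kappa^2M$. Therefore
\begin{align*}
\sum_{t=1}^n\eta_t^2\,\be\|D_tK_x(y-\bar h_t(x))\|_K^2
&\le2\,\be\Bigl\langle\sum_{t=1}^n\eta_t^2D_t^2\xi,\xi\Bigr\rangle_K
+2\kappa^2\sum_{t=1}^n\eta_t^2\|D_t\|^2\|\bar h_{n+1}-\bar h_t\|_\rx^2\\
&\le4\kappa^2M\,\frac{Q_n}{S_n}.
\end{align*}
Together with \eqref{split} and the case $\beta=0$ of \eqref{martingale}, this gives
\begin{equation}\label{recursion}
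v_{n+1}\le4\kappa^2M\,\frac{Q_n}{S_n}+\kappa^2\sum_{t=1}^n\frac{\eta_t^2v_t}{S_n-S_{t-1}}.
\end{equation}

\emph{Step 2: contraction.} Put $\eta_{T+1}:=\eta_T$, $A:=8\kappa^2MQ_T$, and $F:=\max_{1\le t\le T+1}t\eta_tv_t<\infty$. Since the steps are nonincreasing,
\[
(n+1)\eta_{n+1}\le2S_n\qquad\text{and}\qquad S_n-S_{t-1}\ge(n+1-t)\eta_{n+1}.
\]
Multiplying \eqref{recursion} by $(n+1)\eta_{n+1}$, we get
\[
(n+1)\eta_{n+1}v_{n+1}\le A+\kappa^2F\sum_{t=1}^n\frac{(n+1)\eta_t}{t(n+1-t)}
=A+\kappa^2F\sum_{t=1}^n\Bigl(\frac{\eta_t}{t}+\frac{\eta_t}{n+1-t}\Bigr)\le A+qF.
\]
The last step is the rearrangement inequality $\sum_{t\le n}\eta_t/(n+1-t)\le\sum_{t\le n}\eta_t/t$. As $v_1=0$, it follows that $F\le A+qF$, that is, $F\le A/(1-q)$.

\emph{Step 3: the other norms.} We have shown that $v_{T+1}\le A/((1-q)T\eta_T)$, which is the claim for $\beta=0$. For $\beta=1$, \eqref{martingale} and \eqref{split} with $D=I$ give
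\[
\be\|u_{T+1}\|_K^2\le\kappa^2\sum_{t=1}^T\eta_t^2(M+v_t)\le A+qF\le\frac{A}{1-q}.
\]
For $0<\beta<1$, \eqref{holder} and H\"older's inequality give $\be\|u_{T+1}\|_\beta^2\le v_{T+1}^{1-\beta}(\be\|u_{T+1}\|_K^2)^\beta$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Put $\tau:=T\eta_T=\eta T^{1-\theta}\le S_T$ and $a:=2r-\beta>0$. For $\lambda\in[0,\kappa^2]$ we have $p_{0,T}(\lambda)\le e^{-\lambda\tau}$ and $(1+\tau)\lambda e^{-2\lambda\tau/a}\le\kappa^2+a$. Since $u_{T+1}$ is centered, \eqref{mean} yields
\begin{equation}\label{biasvar}
\begin{aligned}
\be\|h_{T+1}-h^\dagger\|_\beta^2
&=\|L_K^{a/2}p_{0,T}(L_K)g^\dagger\|_\rx^2+\be\|u_{T+1}\|_\beta^2\\
&\le\Bigl(\frac{\kappa^2+a}{1+\tau}\Bigr)^a\|g^\dagger\|_\rx^2+\be\|u_{T+1}\|_\beta^2.
\end{aligned}
\end{equation}
In both settings $\eta_t\le\eta t^{-\theta}$, so $q\le2\kappa^2\eta(1+1/\theta)\le(1+\theta)/2<1$. Theorem \ref{variance} now gives $\be\|u_{T+1}\|_\beta^2\lesssim\tau^\beta Q_T/\tau$. Comparing $\sum_{t\le T}t^{-2\theta}$ with an integral, we find
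\begin{equation}\label{ratio}
\frac{Q_T}{\tau}\lesssim\eta T^{-\min\{\theta,1-\theta\}}\ell(T)\quad\text{(online)},\qquad
\frac{Q_T}{\tau}=\eta T^{-\theta}\quad\text{(finite horizon)}.
\end{equation}
This proves the first inequality of part (2). The second follows because $\eta\lesssim1$, and because $\theta\le2r(1-\theta)$ exactly when $\theta\le2r/(1+2r)$.

In the online setting we obtain
\[
\be\|h_{T+1}-h^\dagger\|_\beta^2\lesssim\eta^{-a}\,T^{\beta(1-\theta)}
\Bigl[T^{-2r(1-\theta)}+T^{-\min\{\theta,1-\theta\}}\ell(T)\Bigr].
\]
The least of $2r(1-\theta)$, $\theta$ and $1-\theta$ is $\theta$ if $\theta\le m/(1+m)$, and is $m(1-\theta)$ otherwise. In the latter case $\theta=1/2$ forces $r<1/2$, and then $T^{-1/2}\ell(T)\lesssim T^{-r}$. This proves part (1).
\end{proof}

\begin{proof}[Proof of Theorem \ref{capacity}]
With $\tau$ as above, \eqref{biasvar} and \eqref{ratio} remain valid, so only the variance has to be bounded. Since $r\ge1/2$, we have $h^\dagger\in\HK$. By Assumption \ref{trace}, $C_K$ has an orthonormal eigenbasis $(w_i)$ whose eigenvalues $\lambda_i=\|w_i\|_\rx^2$ satisfy $\sum_i\lambda_i^s=\Tr(L_K^s)$. Put $\nu:=2-s-\beta\in[0,2)$. Expanding \eqref{martingale} in this basis and applying Proposition \ref{covariance} gives
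\[
\be\|u_{T+1}\|_\beta^2\le2B\sum_i\lambda_i^{2-\beta}\sum_{t=1}^T\eta_t^2p_{t,T}(\lambda_i)^2\le2B\Tr(L_K^s)\,V,
\]
where, with the convention $0^0=1$,
\[
V:=\sup_{0\le\lambda\le\kappa^2}\sum_{t=1}^T\eta_t^2\bigl(\lambda p_{t,T}(\lambda)\bigr)^\nu.
\]

Suppose first that $s+\beta\ge1$, so that $\nu=1-b\le1$. Jensen's inequality with weights $\eta_t^2/Q_T$ and Lemma \ref{scalar}(a) give $V\le Q_TS_T^{-\nu}\le\tau^bQ_T/\tau$. Both parts then follow from \eqref{biasvar} and \eqref{ratio}.

Suppose next that $s+\beta<1$, so that $b=0$ and $\nu>1$. In the finite-horizon setting, Lemma \ref{scalar}(a) gives $V\le\kappa^{2(\nu-1)}\eta T^{-\theta}$, as required. In the online setting, Lemma \ref{scalar}(b) gives $\lambda p_{t,T}(\lambda)\le2/\tau$ for $t\le T/2$. For $t>T/2$ we use $\eta_t\le2\eta_T$ and $\sum_t\eta_t\lambda p_{t,T}(\lambda)\le1$. Thus
\[
V\le Q_T(2/\tau)^\nu+2\kappa^{2(\nu-1)}\eta_T\lesssim T^{-\nu(1-\theta)}+T^{-\theta}.
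\]
The last step uses \eqref{ratio} and $\eta^{2-\nu}\lesssim1$; at $\theta=1/2$, the additional factor $T^{-(\nu-1)(1-\theta)}$ absorbs $\ell(T)$. Substituting into \eqref{biasvar} gives part (1) without the logarithm.
\end{proof}

\appendix
\section*{Appendix}

\section{Proof of Inequality (\ref{realinterp})}\label{appA}

Let $h=L_K^{\beta/2}g$ with $g\in(\ker L_K)^\perp$. The spectral measure $\mu$ of $L_K$ at $g$ is carried by $(0,\kappa^2]$ and has mass $\|h\|_\beta^2$. For $f:=L_K(L_K+t^2I)^{-1}h\in\HK$,
\[
\bigl(\|h-f\|_\rx+t\|f\|_K\bigr)^2\le2\int\frac{t^4+t^2\lambda}{(\lambda+t^2)^2}\,\lambda^\beta\,\md\mu(\lambda)
=2\int\frac{t^2\lambda^\beta}{\lambda+t^2}\,\md\mu(\lambda).
\]
Multiply by $t^{-2\beta-1}$ and integrate in $t$. The claim follows from Tonelli's theorem and
\[
\int_0^\infty\frac{t^{1-2\beta}}{\lambda+t^2}\,\md t=\frac{\pi\lambda^{-\beta}}{2\sin\pi\beta}.
\]

\section{Proofs in Section \ref{proofs}}\label{appB}

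\begin{proof}[Proof of Lemma \ref{scalar}]
The numbers $\omega_j:=\lambda p_{j,n}\ge0$ are nondecreasing in $j$, and $\eta_j\omega_j=p_{j,n}-p_{j-1,n}$. Hence $\sum_{j=1}^n\eta_j\omega_j=1-p_{0,n}\le1$. Since $\eta_j$ is nonincreasing, we have Chebyshev's sum inequality
\[
S_n\sum_{j=1}^n\eta_j^2\omega_j-Q_n\sum_{j=1}^n\eta_j\omega_j
=\sum_{1\le i<j\le n}\eta_i\eta_j(\eta_i-\eta_j)(\omega_i-\omega_j)\le0,
\]
which gives (a). Part (b) follows from $(S_n-S_{t-1})\omega_t\le\sum_{j=t}^n\eta_j\omega_j\le1$.

For (c), the numbers $\lambda p_{0,j-1}=(p_{0,j-1}-p_{0,j})/\eta_j\ge0$ are nonincreasing in $j$. With weights $\eta_j$, their average over $t\le j\le n$ is therefore at most their average over $1\le j\le n$:
\[
0\le\frac{p_{0,t-1}-p_{0,n}}{S_n-S_{t-1}}\le\frac{1-p_{0,n}}{S_n}\le\frac1{S_n}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{decomp}]
Square integrability follows from $\|h_{t+1}\|_K\le2\|h_t\|_K+\|y_t\|_\Y/\kappa$. Let $\be_{z_t}$ denote integration over $z_t$ alone. Then $\be_{z_t}G_t=\iota^*h^\dagger-C_Kh_t$, so taking expectations in \eqref{algorithm} gives
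\[
\bar h_{t+1}=\bar h_t+\eta_t(\iota^*h^\dagger-C_K\bar h_t).
\]
In $L^2$ this reads $h^\dagger-\bar h_{t+1}=(I-\eta_tL_K)(h^\dagger-\bar h_t)$, which proves \eqref{mean}. Subtracting the displayed recursion from \eqref{algorithm} gives $u_{t+1}=(I-\eta_tC_K)u_t+\eta_t(G_t-\be_{z_t}G_t)$. As $u_1=0$,
\[
u_{n+1}=\sum_{t=1}^n\eta_t\,p_{t,n}(C_K)(G_t-\be_{z_t}G_t).
\]
The summands are martingale differences in the Hilbert space $[\HK]^\beta$, so their second moments add. Subtracting a conditional mean does not increase a second moment, and \eqref{martingale} follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{covariance}]
Put $e_t:=h_t-h^\dagger$, $H_t:=K_{x_t}K_{x_t}^*$, and $\xi_t:=K_{x_t}(y_t-h^\dagger(x_t))$. Then $G_t=\xi_t-H_te_t$ and $e_{t+1}=(I-\eta_tH_t)e_t+\eta_t\xi_t$. The vector $\xi_t$ is centered given $(e_t,x_t)$, the operator $H_t$ is independent of $e_t$, and
\[
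\be\langle H_tw,w\rangle_K=\|w\|_\rx^2,\qquad
\be\|H_tw\|_K^2\le\kappa^2\|w\|_\rx^2,\qquad
\be\langle\xi_t,w\rangle_K^2\le\sigma^2\|w\|_\rx^2.
\]
We claim that $\be\langle e_t,w\rangle_K^2\le\kappa^{-2}B\|w\|_K^2$ for all $w\in\HK$. This is clear for $t=1$. If it holds for $t$, then
\begin{align*}
\be\langle e_{t+1},w\rangle_K^2
&\le\kappa^{-2}B\,\be\|(I-\eta_tH_t)w\|_K^2+\eta_t^2\sigma^2\|w\|_\rx^2\\
&\le\kappa^{-2}B\|w\|_K^2-\eta_t(\kappa^{-2}B-\eta_t\sigma^2)\|w\|_\rx^2
\le\kappa^{-2}B\|w\|_K^2.
\end{align*}
This proves the claim. Consequently,
\[
\be\langle G_t,w\rangle_K^2=\be\langle\xi_t,w\rangle_K^2+\be\langle e_t,H_tw\rangle_K^2\le(\sigma^2+B)\|w\|_\rx^2\le2B\|w\|_\rx^2.\qedhere
\]
\end{proof}

\end{document}
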